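# The Price of Strategyproofness in Participatory Funding Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the participatory funding coordination model of Aziz and Ganguly, agents with budgets and approval ballots pay for indivisible projects. The natural welfare-maximising rules are manipulable. We determine how much utilitarian welfare a randomised mechanism can retain if it is strategyproof in expectation and satisfies a participation axiom in every realised outcome. With $m$ projects and no limit on the number of agents, the best approximation ratio is exactly $m$ under implementability and $(\frac12+o(1))m^2$ under minimal return. In each case the benchmark is the best outcome satisfying the same axiom. Under minimal return, a quadratic loss already occurs with $2m$ agents, and no deterministic strategyproof mechanism has a finite ratio even for four projects and eight agents.

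## 1 Introduction

Consider a donor who likes two projects on a crowdfunding platform. One is cheap and popular, the other is expensive, and both need her money to reach their targets. If she removes the cheap project from her ballot, a platform that respects ballots can no longer fund it. It may then turn to the expensive one, which she prefers. The rule that protects her money has given her a veto.

Now suppose that two donors would each pay the full price of the same small project. The platform could charge both and use the excess to complete a second project. Neither donor pays more than the value she receives, but the second project can only be funded together with the first. Every promise to fund the second project is therefore also a promise to fund the first.

Both effects arise in the *Participatory Funding Coordination (PFC)* model of Aziz and Ganguly (2021). They propose two participation axioms, implementability (IMP) and the weaker minimal return (MR). They show that the rules UTIL-IMP and UTIL-MR, which maximise utilitarian welfare subject to these axioms, are not strategyproof. We ask how close any strategyproof mechanism can come to these rules.

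**Contributions.** We allow randomised mechanisms that are strategyproof in expectation and satisfy the relevant axiom in every realised outcome. Costs and budgets are public, and $m$ is the number of projects.

- For UTIL-IMP, the best approximation ratio is exactly $m$. Funding one uniformly random project, if its supporters can afford it, is optimal.
- For UTIL-MR, the best ratio lies between $m^2/2-2m^{3/2}$ and $\binom m2+1$. The upper bound comes from a new rule.
- These two lower bounds place no limit on the number of agents. For UTIL-MR and $m\ge4$, a loss of $\lfloor (m-1)^2/4\rfloor$ is already forced with $2m$ agents, and deterministic mechanisms then have no finite ratio.

The lower bounds use only one kind of manipulation: an agent reports just the most expensive project that she approves.

## 2 Related Work

The closest work is that of Aziz and Ganguly (2021), from whom we take the model, the axioms and the benchmarks. Their manipulation examples concern particular rules. We are not aware of earlier approximation bounds for strategyproof PFC mechanisms. The approach of approximate mechanism design is due to Procaccia and Tennenholtz (2013).

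When projects are divisible and have no targets, our first question has a very different answer. The conditional utilitarian rule (Duddy, 2015; Aziz et al., 2020) is strategyproof and maximises welfare among implementable distributions, so the ratio is 1. In that model, Brandl et al. (2021) show that strategyproofness and Pareto optimality cannot be combined with positive utility for everyone. Aziz et al. (2026) study approximate strategyproofness there.

In committee voting, Peters (2018) proves that proportionality and weak efficiency are incompatible with strategyproofness, even if voters can only drop approvals. Suzuki and Vollen (2024) show that the properties of the conditional utilitarian rule cannot all be retained for lotteries over committees. Our manipulators also drop approvals. They do so to make outcomes infeasible, whereas the familiar free-rider drops a candidate who will win anyway.

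Aziz et al. (2022) study pooled budgets with quasi-linear utilities. They show that maximising welfare under a participation constraint is computationally inapproximable. Proposition 9 is a counterpart of their result for PFC. Our other lower bounds need no complexity assumption.

## 3 Participatory Funding Coordination

An instance has a set $N$ of agents and a set $C$ of $m$ projects. Project $c$ costs $w(c)>0$. Agent $i$ has a budget $b_i>0$ and a ballot $A_i\subseteq C$. We write $A$ for the profile of ballots and $N_c$ for the set of agents who approve $c$. Costs and budgets of sets are sums.

An *outcome* $(S,x)$ consists of funded projects $S\subseteq C$ and payments $0\le x_i\le b_i$ that sum to $w(S)$. The utility of agent $i$ is $u_i(S)=w(S\cap A_i)$. The *welfare* is $\sum_i u_i(S)=\sum_{c\in S}|N_c|\,w(c)$.

A *mechanism* maps each instance to a lottery over outcomes. If it funds $c$ with probability $p_c(A)$, then agent $i$ has expected utility $\sum_{c\in A_i}w(c)p_c(A)$.

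**Example 1.** In Table 1, the supporters of $Y$ and $Z$ cannot pay for them. Charging 2 to each of Agents 1 and 2 pays for $X$ and completes either $Y$ or $Z$, but not both.

| | Budget | X (2) | Y (10) | Z (10) |
|---|---|---|---|---|
| Agent 1 | 2 | + | | |
| Agent 2 | 2 | + | | |
| Agent 3 | 8 | | + | |
| Agent 4 | 8 | | | + |

*Table 1. An instance with costs in brackets and approvals marked by +.*

## 4 Axioms and Their Consequences

We use three axioms.

- **Minimal Return (MR):** $x_i\le u_i(S)$ for every agent $i$.
- **Implementability (IMP):** the payments can be divided among the funded projects so that each receives its cost and agents pay only for projects they approve. IMP implies MR.
- **Strategyproofness:** no agent can raise her expected utility by reporting a different ballot.

A mechanism satisfies MR or IMP if every outcome in its support does so for the reported ballots. It is an *$\alpha$-approximation of UTIL-X* if its expected welfare is always at least $1/\alpha$ times the maximum welfare of an outcome satisfying X.

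Define the *surplus* of a set of projects by
$$\sigma_A(S)=\sum_{i\in N}\min\{b_i,u_i(S)\}-w(S).$$
Some MR outcome funds $S$ if and only if $\sigma_A(S)\ge0$. We then call $S$ an *MR set*. A project $c$ is

- **affordable** if $b(N_c)\ge w(c)$;
- **viable** if it belongs to an MR set;
- **dependent** if it is viable but not affordable.

In Example 1, $X$ is affordable, while $Y$ and $Z$ are dependent. Every project in an IMP outcome is affordable, and every affordable project can be funded alone by an IMP outcome.

We first show that a dependent project never needs another dependent project.

**Proposition 1.** *A project $c$ is affordable if and only if $\{c\}$ is an MR set. Every dependent project $d$ belongs to an MR set $S_d$ such that $S_d\setminus\{d\}$ is non-empty and contains only affordable projects.*

*Proof.* If some $i\in N_c$ has $b_i\ge w(c)$, then $c$ is affordable and $\sigma_A(\{c\})\ge0$. Otherwise $\sigma_A(\{c\})=b(N_c)-w(c)$. This proves the first statement.

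Let $S_d$ be inclusion-minimal among the MR sets containing $d$. By the first statement, $S_d\ne\{d\}$. For $c\in S_d\setminus\{d\}$, subadditivity of $u\mapsto\min\{b_i,u\}$ gives
$$0\le\sigma_A(S_d)\le\sigma_A(S_d\setminus\{c\})+\sigma_A(\{c\}).$$
The first term on the right is negative by minimality. Hence $\sigma_A(\{c\})>0$ and $c$ is affordable. ∎

Next, a misreport cannot improve the status of a project that the agent truly approves.

**Proposition 2.** *Let $A'$ differ from $A$ only in the ballot of agent $i$.*

1. *If $c\in A_i$ is affordable at $A'$, then it is affordable at $A$.*
2. *If $c\notin A_i$ is affordable at $A$, then it is affordable at $A'$.*
3. *If $c\in A_i$ is viable at $A'$, then it is viable at $A$.*

*Proof.* In passing from $A$ to $A'$, the set $N_c$ can only shrink if $c\in A_i$ and can only grow otherwise. This gives the first two statements.

For the third, if $b_i\ge w(c)$, then $c$ is affordable at $A$ and hence viable. Otherwise, take an MR set $S\ni c$ at $A'$. Agent $i$'s term in $\sigma_A(S)$ is $b_i$, the largest value it can take. So $\sigma_A(S)\ge\sigma_{A'}(S)\ge0$. ∎

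## 5 Strategyproof Rules

Fix an order of the projects by non-increasing cost, breaking ties independently of the ballots. The *rank* of an affordable project is its position among the affordable projects in this order. Put
$$q_r=\max\{m-r,1\},\qquad Q=\sum_{r=1}^m q_r=\binom m2+1.$$
We define two rules.

- **UNIF:** pick a project uniformly at random. If it is affordable, fund it from its supporters' budgets. Otherwise fund nothing.
- **RANK:** use a lottery over MR outcomes that funds each dependent project with probability $1/Q$ and the affordable project of rank $r$ with probability $q_r/Q$.

**Proposition 3.** *UNIF is strategyproof and satisfies IMP. It gives every agent $i$ expected utility at least $u_i(S)/m$ for every IMP outcome $(S,x)$. In particular, it is an $m$-approximation of UTIL-IMP.*

*Proof.* An agent's expected utility is $1/m$ times the total cost of her affordable approved projects. By Proposition 2(1), a misreport cannot enlarge this set. The guarantee holds because every project in an IMP outcome is affordable. ∎

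Under MR, an affordable project may have to accompany many mutually exclusive dependent projects, so it needs a larger probability. If this probability grew with the number of dependent projects, an agent could gain by making a cheap project dependent. Using ranks avoids this problem.

**Proposition 4.** *RANK is well defined, strategyproof and satisfies MR. It gives every agent $i$ expected utility at least $u_i(S)/Q$ for every MR set $S$. In particular, it is a $\left(\binom m2+1\right)$-approximation of UTIL-MR.*

*Proof.* *Existence of the lottery.* Let there be $a$ affordable projects, and let $D$ be the set of dependent projects. We write MR sets on $Q$ equally likely tickets.

For each $d\in D$, one ticket carries the set $S_d$ from Proposition 1. Suppose the affordable project of rank $r$ appears on $k_r$ of these tickets. Then
$$k_r\le|D|\le m-a\le m-r\le q_r.$$
We write this project alone on $q_r-k_r$ further tickets.

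Each $S_d$ contains an affordable project, so $\sum_r k_r\ge|D|$. The number of tickets used is therefore
$$|D|+\sum_{r=1}^a(q_r-k_r)\le\sum_{r=1}^a q_r\le Q.$$
The remaining tickets carry the empty set. Each dependent project appears on exactly one ticket, so all probabilities are as required. Every viable project has probability at least $1/Q$, which gives the utility guarantee.

*Strategyproofness.* For any report of agent $i$, her true expected utility multiplied by $Q$ equals
$$\sum_{c\in A_i\text{ viable}}w(c)\;+\sum_{c\in A_i\text{ affordable}}\bigl(q_{\mathrm{rank}(c)}-1\bigr)w(c),$$
where status and rank refer to the reported profile. Let $A'$ result from a misreport by $i$. By Proposition 2(3), the first sum does not increase.

For the second sum, list the affordable members of $A_i$ in the fixed order, as $c_1,\dots,c_s$ at $A$ and as $c'_1,\dots,c'_{s'}$ at $A'$. By Proposition 2(1), the second list is a subsequence of the first. So $s'\le s$, and $c'_h$ equals or comes after $c_h$. In particular $w(c'_h)\le w(c_h)$.

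The rank of $c_h$ at $A$ is $h$ plus the number of earlier affordable projects outside $A_i$. All those projects precede $c'_h$, and they remain affordable at $A'$ by Proposition 2(2). Hence the rank of $c'_h$ at $A'$ is at least the rank of $c_h$ at $A$. Since $q_r-1$ is non-negative and non-increasing in $r$, the $h$-th term at $A'$ is at most the $h$-th term at $A$. So the second sum does not increase either. ∎

## 6 Lower Bounds

We now show that UNIF is optimal and that RANK is asymptotically optimal. All our instances come from one template.

A *scheme* consists of the projects and a finite set of *active* agents with positive budgets. It also specifies, for each project $c$, a *residual cost* $\nu(c)\ge0$ and integers $\kappa(c)\ge1$ and $\lambda(c)\ge0$.

Let $M\ge2$ be an integer exceeding all active budgets and residual costs. We set $w(c)=M^{\kappa(c)}$. For each $c$ we add $M^{\lambda(c)}$ *passive* agents, who approve only $c$ and share a total budget of $w(c)-\nu(c)$ equally. Passive ballots never change, so a profile now lists only the active ballots.

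No agent's budget exceeds the cost of a project she approves. Therefore
$$\sigma_A(S)=b\bigl(\{i\text{ active}:A_i\cap S\ne\emptyset\}\bigr)-\sum_{c\in S}\nu(c).\tag{1}$$
In particular, the MR sets and the status of each project do not depend on $M$.

An active agent $i$ *narrows to $c$* if $c$ is the unique most expensive project on her ballot and she replaces the ballot by $\{c\}$. By (1), this subtracts $b_i$ from the surplus of each set that meets her old ballot but omits $c$. All other surpluses are unchanged, so narrowing creates no new MR sets.

A viable project *dominates* at $A$ if its value of $\kappa+\lambda$ is strictly larger than that of every other viable project.

**Proposition 5.** *Fix a scheme and a strategyproof MR mechanism $F$. One can assign to every profile $A$ a lottery over its MR sets, with funding probabilities $\pi_c(A)$, such that the following hold.*

1. *If $A'$ arises from $A$ when an agent narrows to $c$, then $\pi_c(A)\ge\pi_c(A')$.*
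2. *If $c$ dominates at $A$ and $F$ is an $\alpha$-approximation of UTIL-MR on the instances of the scheme, then $\pi_c(A)\ge1/\alpha$. The same holds for UTIL-IMP if $c$ is also affordable at $A$.*
3. *If $F$ is deterministic, then every $\pi_c(A)$ is 0 or 1.*

*Proof.* There are finitely many profiles and sets of projects. Choose a sequence $M\to\infty$ along which the lottery of $F$ over funded sets converges at every profile, and take the limits. The third statement is immediate.

For the first statement, every other project on the agent's ballot costs at most $w(c)/M$. Strategyproofness gives $w(c)\bigl(p_c(A)+m/M\bigr)\ge w(c)\,p_c(A')$. Divide by $w(c)$ and take the limit.

For the second, funding a project $d$ contributes $W_d=|N_d|\,w(d)=\Theta(M^{\kappa(d)+\lambda(d)})$ to welfare. The benchmark is at least $W_c$. Since $F$ funds only viable projects, its expected welfare is $(p_c(A)+O(1/M))W_c$. Taking the limit gives $\pi_c(A)\ge1/\alpha$. ∎

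A scheme is *steep* for a given list of the projects if the $j$-th project has $\kappa=j$ and $\lambda=2(m-j)$. Later projects are then more expensive, and the earliest viable project dominates.

**Proposition 6.** *If a strategyproof MR mechanism is an $\alpha$-approximation of UTIL-IMP on all instances with $m$ projects, then $\alpha\ge m$. If the mechanism is deterministic and $m\ge2$, no finite $\alpha$ is possible.*

*Proof.* Take the steep scheme on $c_1,\dots,c_m$ with $\nu(c_h)=m-h+1$. There are $m$ active agents, each with budget 1. In profile $A$, agent $j$ approves $c_1,\dots,c_j$.

A set whose earliest member is $c_h$ meets exactly $m-h+1$ active ballots. This covers $\nu(c_h)$ and nothing more. So the non-empty MR sets are the singletons, each with surplus 0.

If agent $j$ narrows to $c_j$, then $c_1,\dots,c_{j-1}$ cease to be viable, while $c_j$ remains affordable and now dominates. Proposition 5 gives $\pi_{c_j}(A)\ge1/\alpha$ for every $j$. These probabilities sum to at most 1, so $\alpha\ge m$. For a deterministic mechanism they would all equal 1. ∎

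Under MR, the obligations created by such vetoes can be multiplied. In the next construction, the supporters of the $j$-th project can make all $j-1$ cheaper projects depend on it, so it inherits all their obligations. A few additional projects ensure that the mechanism can rarely meet two of the resulting obligations at once.

**Proposition 7.** *If a strategyproof MR mechanism is an $\alpha$-approximation of UTIL-MR on all instances with $m\ge3$ projects, then*
$$\alpha\ge\frac{k}{k+1}\binom{m-k}{2}\quad\text{for every integer }1\le k\le m-2.$$
*In particular, $\alpha\ge m^2/2-2m^{3/2}$.*

*Proof.* Let $\ell=m-k$. Take the steep scheme on $c_1,\dots,c_\ell,z_1,\dots,z_k$. We call the $c_j$ *ordinary* and the $z_g$ *helpers*. Set $\nu(c_j)=4\ell-5$ and $\nu(z_g)=4$. Table 2 gives the active agents and the profile $A$.

| Agent | Budget | Ballot |
|---|---|---|
| $e_{hj}$, for $1\le h<j\le\ell$ | $4$ | $\{c_h,c_j\}$ |
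| $v_g$, for $1\le g\le k$ | $1/k$ | $\{c_1,\dots,c_\ell,z_g\}$ |
| $o$ | $5$ | $\{z_1,\dots,z_k\}$ |

*Table 2. The active agents for Proposition 7.*

Let $S$ contain $t$ ordinary projects and $s$ helpers. It meets the ballots of $t(\ell-1)-\binom t2$ agents $e_{hj}$. The agents $v_g$ contribute at most 1 in total, and exactly 1 if $t\ge1$. By (1),
$$\sigma_A(S)\le\varphi(t)+\psi(s),\quad\text{with equality if }t\ge1,$$
where $\varphi(t)=1+t-4\binom t2$, $\psi(0)=0$, and $\psi(s)=5-4s$ for $s\ge1$.

Starting from 0, the values of $\varphi$ are $1,2,-1,-8,\dots$ and those of $\psi$ are $0,1,-3,-7,\dots$. Both sequences continue to decrease. Three facts follow.

- (a) An MR set contains at most one helper and at most two ordinary projects.
- (b) Every set has surplus at most 3.
- (c) A set with two ordinary projects has surplus at most 0, with equality exactly when it contains one helper.

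Fact (a) and the upper bounds in (b) and (c) persist after narrowing.

*Step 1: pairs of ordinary projects are rarely funded.* By (a), some $g$ has $\pi_{z_g}(A)\le1/k$. Obtain $B$ from $A$ by letting $v_g$ narrow to $z_g$. Then $\pi_{z_g}(B)\le1/k$ by Proposition 5(1).

A set with two ordinary projects that omits $z_g$ has lost the budget of $v_g$. By (c), it is not an MR set at $B$. So the number of ordinary projects funded at $B$ is at most two, and at most one unless $z_g$ is funded. Hence
$$\sum_{j=1}^{\ell}\pi_{c_j}(B)\le1+\frac1k.\tag{2}$$

*Step 2: the cheaper projects can be made to depend on $c_j$.* Obtain $B^j$ from $B$ by letting $e_{1j},\dots,e_{j-1,j}$ narrow to $c_j$, one at a time.

If $h<j$, a set that contains $c_h$ but not $c_j$ has lost the budget 4 of $e_{hj}$. By (b), it is not an MR set. Thus at $B^j$, funding $c_h$ requires funding $c_j$. By (a), the events that $c_h$ is funded, for $h<j$, are then pairwise disjoint. Together with Proposition 5(1), this gives
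$$\pi_{c_j}(B)\ge\pi_{c_j}(B^j)\ge\sum_{h<j}\pi_{c_h}(B^j).\tag{3}$$

*Step 3: each cheaper project has probability at least $1/\alpha$.* Fix $h<j$. Obtain $B^{j,h}$ from $B^j$ by letting $e_{1h},\dots,e_{h-1,h}$ narrow to $c_h$, one at a time. These agents have not changed their ballots before.

By the argument of Step 2, an MR set at $B^{j,h}$ containing some $c_{h'}$ with $h'<h$ must contain both $c_h$ and $c_j$. This contradicts (a), so no such $c_{h'}$ is viable.

On the other hand, $\{c_h,c_j,z_g\}$ has surplus 0 at $A$ by (c). Every agent who has since narrowed did so to a member of this set, so its surplus is still 0. Thus $c_h$ is the earliest viable project at $B^{j,h}$, and it dominates. Proposition 5 gives
$$\pi_{c_h}(B^j)\ge\pi_{c_h}(B^{j,h})\ge\frac1\alpha.\tag{4}$$

By (3) and (4), $\pi_{c_j}(B)\ge(j-1)/\alpha$. Substituting into (2) yields $\binom\ell2/\alpha\le1+1/k$, which is the stated bound.

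Finally, take $k=\lfloor\sqrt m\rfloor$. Then $\binom{m-k}2\ge m^2/2-m^{3/2}-m/2$ and $\binom{m-k}2/(k+1)\le m^{3/2}/2$. Hence $\alpha\ge m^2/2-2m^{3/2}$. ∎

Steep schemes have very many passive agents. Under MR, the quadratic order of the loss does not depend on this.

**Proposition 8.** *Let $m\ge4$. If a strategyproof MR mechanism is an $\alpha$-approximation of UTIL-MR on all instances with $m$ projects and $2m$ agents, then $\alpha\ge\lfloor(m-1)^2/4\rfloor$. If the mechanism is deterministic, no finite $\alpha$ is possible.*

*Proof.* Let $C=\{y\}\cup Z\cup D$ with $|Z|=\lceil(m-1)/2\rceil$ and $|D|=\lfloor(m-1)/2\rfloor$. Use the scheme in Table 3, which has one passive agent per project.

| Project | $\nu$ | $\kappa$ | $\lambda$ |
|---|---|---|---|
| $y$ | $m-4$ | 1 | 0 |
| $z\in Z$ | 4 | 2 | 0 |
| $d\in D$ | 3 | 3 | 0 |

*Table 3. The projects for Proposition 8.*

For each $c\ne y$, an active agent $e_c$ has budget 1 and ballot $\{y,c\}$. One further active agent has budget 4 and ballot $Z$. There are $2m$ agents in total. Call this profile $A$.

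Put $s=|S\cap Z|$ and $t=|S\cap D|$. By (1),
$$\sigma_A(S)=\begin{cases}3-3t-4\max\{s-1,0\}&\text{if }y\in S,\\ s-2t-4\max\{s-1,0\}&\text{if }y\notin S.\end{cases}$$
So every MR set has $s\le1$. An MR set that meets $D$ contains $y$, has $t=1$, and has surplus 0. Each set $\{y,z,d\}$ with $z\in Z$ and $d\in D$ is of this kind.

Fix $z\in Z$, and obtain $A^z$ by letting $e_z$ narrow to $z$. Every MR set that meets $D$ must now contain $z$. Therefore
$$\pi_z(A)\ge\pi_z(A^z)\ge\sum_{d\in D}\pi_d(A^z).$$
If $e_d$ also narrows to $d$, every MR set that meets $D$ must contain $d$, and $\{y,z,d\}$ is still an MR set. So $d$ is the only viable member of $D$, and it dominates. Proposition 5 gives $\pi_d(A^z)\ge1/\alpha$.

Summing over $z$, we obtain $1\ge\sum_{z\in Z}\pi_z(A)\ge|Z||D|/\alpha$, as required. For a deterministic mechanism, each of the $|Z|\ge2$ probabilities $\pi_z(A)$ would equal 1. ∎

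*Remark 1.* The bounds are robust to weakening strategyproofness. Suppose a misreport can multiply an agent's expected utility by at most $\gamma\ge1$. Proposition 5(1) then becomes $\gamma\pi_c(A)\ge\pi_c(A')$. The proofs of Propositions 6 and 8 use one and two successive narrowings respectively, so they give $\alpha\gamma\ge m$ and $\alpha\gamma^2\ge\lfloor(m-1)^2/4\rfloor$. Any MR mechanism that approximates either benchmark within a constant is thus manipulable by a factor $\Omega(m)$.

UNIF runs in polynomial time, whereas RANK has to identify the viable projects. We conclude by noting that this difficulty is unavoidable.

**Proposition 9.** *Unless NP = RP, no polynomial-time MR mechanism, strategyproof or not, approximates UTIL-MR within a factor polynomial in $m$.*

*Proof.* We reduce from Independent Set. Take a graph $(V,E)$ without isolated vertices and a target $1\le K\le|V|$. The projects are the vertices and one more project $d$, so $m=|V|+1$. Each edge is an active agent with budget 1 who approves its endpoints. Set $\nu(v)=\deg(v)-1$, $\kappa(v)=1$, $\nu(d)=K$, $\kappa(d)=m+3$, $\lambda\equiv0$ and $M=m$. The instance has polynomial size.

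By (1), the surplus of $T\subseteq V$ is $|T|$ minus the number of edges inside $T$. The maximum of this quantity is the independence number, because deleting one endpoint of each such edge leaves an independent set. So $d$ is viable exactly when there is an independent set of size $K$.

The vertices contribute at most $m^3$ to welfare, while $d$ contributes $m^{m+3}$. An $\alpha$-approximation therefore funds $d$ with probability at least $1/\alpha-m^{-m}$ if $d$ is viable, and never otherwise. For polynomial $\alpha$, repetition places Independent Set in RP. ∎

Table 4 collects the results on strategyproof mechanisms.

| Axiom and benchmark | Randomised, lower bound | Randomised, upper bound | Deterministic |
|---|---|---|---|
| IMP | $m$ | $m$ | unbounded |
| MR | $m^2/2-2m^{3/2}$ | $\binom m2+1$ | unbounded |
| MR, $2m$ agents | $\lfloor(m-1)^2/4\rfloor$ | $\binom m2+1$ | unbounded |

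*Table 4. Utilitarian approximation ratios for $m\ge4$ projects. The number of agents is unrestricted in the first two rows.*

## 7 Conclusions

The manipulability of UTIL-IMP and UTIL-MR cannot be repaired at a modest cost in worst-case welfare. The best strategyproof ratio is $m$ under implementability, compared with 1 for divisible projects without targets. Under minimal return it is $(\frac12+o(1))m^2$, because one project may have to accompany many others.

Three questions remain open. The first is the exact ratio under MR. The second is the ratio under IMP when the number of agents is polynomial in $m$. The third concerns the other welfare notions. Propositions 3 and 4 hold agent by agent, so their upper bounds also apply to the minimum and the geometric mean of expected utilities, but we have not proved matching lower bounds for those objectives.
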